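# Exact Regret Exponents for Learning in Markov Decision Processes with Function Approximation and Approximately Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in episodic Markov decision processes with a large state space, $A$ actions, and a function class that contains the optimal Q-function. When the transitions have exactly low rank, Dong, Peng, Wang and Zhou obtained $\sqrt n$-regret over $n$ episodes. When the transitions are only within total variation distance $\varepsilon$ of low rank, guarantees based on Bellman rank lose a term proportional to $\varepsilon n$. We show that this loss is avoidable, and that the exponent of $n$ in the minimax regret is
$$\max\Big\{\frac12,\ \frac{\ln A}{\ln(A/\varepsilon)}\Big\}.$$
Thus $\sqrt n$-regret survives a constant modelling error exactly up to $\varepsilon=1/A$. More generally, we let the next-state laws of each action range over an arbitrary family. Apart from one degenerate case, we determine the minimax exponent from the amounts by which these families fail to be uniformly integrable. The upper bounds come from a new algorithm, Adaptive Value-function Auction (AVA). It needs no Bellman completeness, no simulator and no knowledge of the low-rank approximation.

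## 1 Introduction

Let $\mathcal M=(\mathcal X,\mathcal A,H,p,r)$ be an episodic Markov decision process (MDP) with $A=|\mathcal A|\ge2$ actions. Its state space is a disjoint union of standard Borel layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$. Taking action $a_h$ at $x_h\in\mathcal X_h$ yields a reward $r_h\ge0$ with mean $r(x_h,a_h)$ and a next state $x_{h+1}\sim p(\cdot\mid x_h,a_h)$. The state $x_{H+1}$ is terminal, and $\sum_h r_h\le1$.

We write $R(\pi)$ for the expected total reward of a policy $\pi$, and $V^*=\max_\pi R(\pi)$. A learner who knows neither $p$ nor $r$ runs policies $\hat\pi^{(1)},\dots,\hat\pi^{(n)}$ for one episode each. Its regret is
$$\mathrm{Reg}(n):=\mathbb E\sum_{t=1}^n\big(V^*-R(\hat\pi^{(t)})\big).$$

Bounds that do not depend on the number of states rest on two assumptions, one about value functions and one about dynamics. This paper determines how much error the second assumption can tolerate.

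### 1.1 Function approximation

The learner is given a finite class $\mathcal F$ of functions $f:\mathcal X\times\mathcal A\to[0,1]$. Infinite classes are treated in Section 7. Each hypothesis $f$ has a greedy policy $\pi_f(x)\in\arg\max_a f(x,a)$ and a predicted value $v_f(x)=\max_a f(x,a)$, with $v_f(x_{H+1})=0$.

**Assumption 1.1 (Realizability).** The optimal Q-function $f^*=Q^*$ belongs to $\mathcal F$.

We ask nothing else of $\mathcal F$. In particular, it need not be closed under Bellman backups or under concatenation.

### 1.2 Bellman rank and the distance from low rank

The Bellman error of $f$ at $x$ is
$$e_f(x):=v_f(x)-r(x,\pi_f(x))-\int v_f\,dp(\cdot\mid x,\pi_f(x)),$$
so $e_{f^*}\equiv0$. The *Bellman rank* [2] is the largest rank, over layers $h$, of the matrix whose $(f,g)$ entry is the mean of $e_f(x_h)$ under $\pi_g$.

A transition kernel has *rank $d$* if, in each layer, its next-state laws span a space of dimension at most $d$. Such a kernel has Bellman rank at most $d$ for every $\mathcal F$. We call $p$ *$\varepsilon$-close to rank $d$* if some kernel $\bar p$ of rank $d$ satisfies
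$$\mathrm{TV}\big(p(\cdot\mid x,a),\bar p(\cdot\mid x,a)\big)\le\varepsilon\qquad\text{for all }x,a.$$
For instance, the process may follow a small latent model with probability $1-\varepsilon$ at each step, and an arbitrary kernel otherwise.

### 1.3 From exact to approximate low rank

Our starting point is the following result.

**Theorem 1.2 (Dong, Peng, Wang and Zhou [1]).** If $\mathcal F$ is realizable, is closed under concatenation, and has Bellman rank $d$, then regret $\tilde O(\sqrt{d^2AH^4n\ln^3|\mathcal F|})$ is attainable.

An arbitrarily small perturbation of the transitions can raise the Bellman rank to about $|\mathcal F|$ (Section 2.2). One can instead keep the rank-$d$ factorization and accept an error of order $\varepsilon$ in it. The robust algorithm of [2] then guarantees suboptimality only of order $H\sqrt d\,\varepsilon$, however many episodes are available. This gives a regret bound that is linear in $n$, and vacuous once $\varepsilon\ge1/(H\sqrt d)$. The true rate is quite different.

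**Theorem 1.3 (Approximately low rank, informal).** Let Assumption 1.1 hold and let $p$ be $\varepsilon$-close to rank $d$, with $\varepsilon<1$. Up to factors polynomial in $d,A,H$ and $\ln(n|\mathcal F|)$, the minimax regret is
$$\sqrt n\quad\text{if }\varepsilon\le1/A,\qquad\qquad n^{\ln A/\ln(A/\varepsilon)}\quad\text{if }\varepsilon>1/A.$$
For $\varepsilon\le1/(2A)$ the regret is $O\big(H\sqrt{d(d+A)\,n\ln(n|\mathcal F|)}\big)$.

With two actions, half of every transition can therefore be arbitrary without affecting the $\sqrt n$ rate. The threshold depends on neither the rank nor the horizon. Corollary 6.4 is the formal statement.

The same method applies to general assumptions on next-state laws. For a nonempty family $\mathcal P$ of probability measures, define its *defect*
$$\operatorname{def}(\mathcal P):=\inf_{\mu\text{ finite}}\ \sup_{P\in\mathcal P}\ \sup_B\ \big(P(B)-\mu(B)\big)\in[0,1].\tag{1}$$
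This is the mass that escapes from every finite measure. Low-rank families and uniformly integrable families have defect zero.

**Theorem 1.4 (Classification, informal).** Suppose all that is known about the dynamics is that $p(\cdot\mid x,a)\in\mathcal P_a$ for all $x$ and $a$. Let
$$s^*=\inf\Big\{s\ge1:\ \sum_a\operatorname{def}(\mathcal P_a)^s\le1\Big\}.$$
Unless one defect equals $1$ and all the others vanish, the minimax regret under Assumption 1.1 is $n^{s^*/(s^*+1)+o(1)}$.

Theorem 6.3 is the formal statement. Its lower bound holds even when the transitions are known, whereas the algorithm uses only three numbers describing them.

### 1.4 Notations

We write $u_+=\max\{u,0\}$ and $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. For measures, $(P-\mu)_+$ is the positive part of $P-\mu$, and $P\wedge\mu=P-(P-\mu)_+$. Given a distribution $q$ on $\mathcal F$, the symbol $\mathbb E_q$ averages over $f\sim q$ only. We use the convention $0^0=0$.

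## 2 Technical overview

### 2.1 An overview of the AVE algorithm

The AVE algorithm of [1] selects an optimistic hypothesis $g$ and finds a layer where its average Bellman error is large. It tests the other hypotheses by following $g$ up to that layer and then handing control to them. To make the test cheap, it first discards hypotheses that predict much less than $g$ at the point of handover. Low Bellman rank bounds the number of tests.

We keep one principle from this design: a handover is cheap if the predicted value does not drop.

### 2.2 Key technical challenges and high-level ideas

**(C1) The Bellman rank is no longer small.** Take $H=3$, actions $\pm1$ and zero rewards. The second state $z$ is uniform on $\{0,1\}^k$. From $z$, action $a$ leads to $(z,a)$ with probability $\varepsilon$, and to a sink otherwise. This kernel is $\varepsilon$-close to rank one.

Let $\mathcal F$ contain $Q^*=0$ and, for each parity function $\chi$, the function $f_\chi$ that would be optimal if $(z,a)$ paid $\mathbf 1[a=\chi(z)]$. The average Bellman error of $f_\chi$ at layer 3 under $\pi_{f_{\chi'}}$ is $\frac\varepsilon2(1+\mathbf 1[\chi=\chi'])$. This matrix has rank $2^k$.

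**(C2) The perturbation recurs throughout learning.** It can act in a constant fraction of all steps, and it can lead to a new state each time. Its cost has to be recovered as it arises.

**(C3) The low-rank part is unknown.** The learner cannot even tell which observed transitions came from it.

For (C1), we hand over control at every step by an auction. The learner keeps a distribution $q$ on $\mathcal F$, and each hypothesis bids its predicted value. A price is set so that the amounts $\phi_f$ by which the bids exceed it have $L_s(q)$ norm $\sigma$. A hypothesis that bids above the price then chooses the action. The only consequence of low rank that we use is that all laws of a rank-$d$ kernel lie below a single measure $\mu$ of mass $d$.

For (C2), consider $s=1$. If the hypotheses above the price have $q$-mass $m$, they exceed it by $\sigma/m$ on average. We call this the *margin*. Suppose that mass $m_a$ among them recommends action $a$. At any next state, the bids of this subgroup exceed the new price by at most $\sigma/m_a$ on average. If action $a$ is perturbed with probability $\varepsilon_a$, the expected loss from perturbed transitions is at most
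$$\sum_a\frac{m_a}{m}\cdot\varepsilon_a\cdot\frac{\sigma}{m_a}\le\frac\sigma m\sum_a\varepsilon_a .$$
The margin pays for this loss whenever $\sum_a\varepsilon_a\le1$. For general $s$, Hölder's inequality gives the condition $\sum_a\varepsilon_a^s\le1$.

For (C3), suppose first that $\mu$ is known. We could pay for unperturbed transitions by lowering all earlier bids of $f$ by $\int\phi_f\,d\mu$, which is small on average over $q$. The algorithm replaces $\mu$ by a weighted list of previously seen states and learns the weights online. A smoothed version of $\phi_f$ prevents overfitting to this list.

### 2.3 The structural assumption

We prove the upper bound under a condition more general than closeness to low rank.

**Assumption 2.1 (Domination with a residual).** The learner knows numbers $M\ge1$, $s\ge1$ and $\kappa\in[0,1]$ with the following property. For each $h<H$ there is a measure $\mu_{h+1}$ on $\mathcal X_{h+1}$ of mass at most $M$. For each $x\in\mathcal X_h$ there is a probability measure $\nu_x$ on $\mathcal X_{h+1}$ such that, for all actions $a$ and all measurable $g\ge0$,
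$$\int g\,d\big(p(\cdot\mid x,a)-\mu_{h+1}\big)_+\le\kappa\Big(\int g^s\,d\nu_x\Big)^{1/s}.\tag{2}$$

The measures $\mu_h$ and $\nu_x$ are unknown. The following examples are verified in Appendix A.

**Proposition 2.2.**

(a) If $(p(\cdot\mid x,a)-\mu_{h+1})_+$ has mass $\varepsilon(x,a)$ and $\sum_a\varepsilon(x,a)^s\le\kappa^s$ for all $x$, then (2) holds.

(b) If $p$ is $\varepsilon$-close to rank $d$ and $\varepsilon A^{1/s}\le1$, then Assumption 2.1 holds with $M=d$ and $\kappa=\varepsilon A^{1/s}$.

(c) Suppose that in each layer $p(\cdot\mid x,a)=c_0(x,a)\,p_0(\cdot\mid x)+\sum_{i=1}^d c_i(x,a)\psi_i$. Here $p_0$ is an arbitrary kernel, $c_0\in[0,1]$, and the $\psi_i$ are finite signed measures. Then Assumption 2.1 holds with $M=2d$ and $s=\kappa=1$.

In (c) the uncontrolled dynamics are unrestricted, and only the intervention has low rank. Stopping and replacement problems have this form.

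## 3 Related work

**Structural conditions.** Bellman rank [2] was generalized by the Bellman eluder dimension [5] and by bilinear classes [6]. Recent regret bounds without completeness appear in [7]. For approximately linear MDPs, [3] obtains regret with an additive term linear in $n$, and [4] gives lower bounds for approximately linear value functions. Those two works also allow the value class to be wrong. Our results separate the two sources of error (see Section 7).

**Dominated transitions.** The case $\kappa=0$ of Assumption 2.1 is known as pushforward coverability. It has been combined with value realizability when exploratory data are supplied [8] and when the learner can reset to visited states [9]. It is not stable under perturbation: in the example of (C1), every dominating measure has mass at least $\varepsilon2^{k+1}$.

For $s=1$, Assumption 2.1 implies bounded coverability, so a $\sqrt n$ rate would follow from [10] if $\mathcal F$ were also Bellman complete. The work [11] replaces completeness by a realizable class of density ratios. We use none of these extra resources.

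**Techniques.** The closest algorithm is that of Liu, Luo, Ratliff and Zhang [12] for finite-state Markov games with an unobserved opponent. It keeps global weights on candidate value tables. Through a backward construction, it reweights them at each state to balance drift in predictions against importance-sampling variance. AVA shares this architecture. Our additions are the $L_s$ price, whose margin absorbs the residual with the sharp constant, and the learning of an unknown dominating measure on a general state space.

Our weight update combines EXP4 [13], implicit exploration [14] and the optimistic term of Feel-Good Thompson sampling [15]. Past states are weighted by a form of Hedge [16]. The counting argument in Section 5.3 adapts the coverability argument of [10]. Related arguments appear in smoothed online learning [17].

**Lower bounds.** Hiding a reward in a tree is standard [18]. A transition between $\sqrt n$ and slower rates, governed by the branching and discount factors, occurs in open-loop planning [19]. Lemma 6.2 is a disjointification argument in the style of Kadec and Pełczyński [20].

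## 4 The Adaptive Value-function Auction (AVA) algorithm

Set
$$\theta:=1-\kappa\Big(1-\frac1{2H}\Big),\qquad \ell:=\ln(4n|\mathcal F|),\qquad D:=\frac{M(M+A)\ell}{\theta},\qquad \tau:=\Big(\frac Dn\Big)^{1/(s+1)}.$$
Note that $\max\{1-\kappa,\frac1{2H}\}\le\theta\le1$. Our regret bound is trivial for $\tau\ge1$, so we assume $\tau<1$. The remaining parameters are
$$\lambda:=\frac{\tau^s}{M},\qquad \sigma_h:=\Big(2-\frac hH\Big)\lambda^{1/s},\qquad N:=\Big\lceil\frac M{4\tau}\Big\rceil,\qquad \eta:=\frac{\theta\lambda}{24AH}.$$
They satisfy $1/n\le\tau$, $\lambda\le\tau$, and
$$\frac{(M+A)\ell}{\theta\lambda}=n\tau,\qquad \lambda\le\sigma_h^s\le\frac{(2\tau)^s}M,\qquad \kappa\,\frac{\sigma_{h+1}}{\sigma_h}\le1-\theta.\tag{3}$$

Each episode uses a fixed distribution $q$ on $\mathcal F$ and fixed *offsets* $b_h(f)\ge0$. We suppress the episode index in quantities built from them.

**The auction.** At $x\in\mathcal X_h$, define the bid, price and surplus by
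$$y_f(x):=v_f(x)-b_h(f),$$
$$U(x):=\min\big\{u\ge0:\ \mathbb E_q(y_f(x)-u)_+^s\le\sigma_h^s\big\},\qquad \phi_f(x):=(y_f(x)-U(x))_+\in[0,1].$$
If $U(x)>0$, then $\mathbb E_q\phi_f(x)^s=\sigma_h^s$ by continuity. In that case the sampling weights, margin and policy are
$$w_f(x):=\frac{\phi_f(x)^{s-1}}{\mathbb E_q\phi_f(x)^{s-1}},\qquad S(x):=\mathbb E_q[w_f(x)\phi_f(x)],\qquad \hat\pi(a\mid x):=\mathbb E_q\big[w_f(x)\mathbf 1[\pi_f(x)=a]\big].$$
If $U(x)=0$, we set $w_f(x)=0$ and $S(x)=0$, and $\hat\pi$ takes a fixed action.

**The smoothed surplus.** With $T_x(u):=\mathbb E_q(y_f(x)-u)_+$, let
$$\bar\phi_f(x):=\int_0^1\mathbf 1[y_f(x)>u]\,\big(1-T_x(u)\big)^{N-1}\,du\in[0,1].\tag{4}$$
When $N=1$, the power is read as $1$.

**The error estimate.** After the step $(x_h,a_h,r_h,x_{h+1})$, let
$$\hat e_h(f):=\frac{w_f(x_h)\,\mathbf 1[\pi_f(x_h)=a_h]}{\hat\pi(a_h\mid x_h)+\theta S(x_h)/(3A)}\,\big(v_f(x_h)-r_h-v_f(x_{h+1})\big),\tag{5}$$
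with $\hat e_h=0$ if $U(x_h)=0$.

> **Algorithm 1: AVA**
>
> Let $q_1$ be uniform on $\mathcal F$. Set $W_h(j)=1$ for $2\le h\le H$ and $1\le j\le n$. For $t=1,\dots,n$, with $q=q_t$:
>
> 1. **Compute offsets.** Set $b_H\equiv0$. For $h=H,\dots,2$, put $\omega_{t,h}(j)=W_h(j)/\sum_{i=1}^nW_h(i)$. Let $\beta_h(f)$ be $18M\sum_{j<t}\omega_{t,h}(j)\,\bar\phi_f(x_h^j)$, rounded up to a multiple of $1/n$. Set $b_{h-1}=b_h+\beta_h$.
> 2. **Act.** Run the auction policy $\hat\pi^{(t)}=\hat\pi$ and observe $(x_h^t,a_h^t,r_h^t)_{h\le H}$.
> 3. **Reweight hypotheses.** Let $G_t(f)=v_f(x_1)-\sum_h\hat e_h(f)$ and $q_{t+1}(f)\propto q_t(f)e^{\eta G_t(f)}$.
> 4. **Reweight past states.** For $h\ge2$ and $j<t$, multiply $W_h(j)$ by $1+\Gamma_{t,h}(x_h^j)$, where $\Gamma_{t,h}(z):=\mathbb E_{q_t}[w_f(x_{h-1}^t)\,\bar\phi_f(z)]\in[0,1]$.

Step 1 is well defined because $\bar\phi$ on layer $h$ depends only on $q$ and $b_h$. Step 4 favours past states at which the hypotheses just followed would have bid well above the price.

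## 5 The analysis

Throughout this section Assumptions 1.1 and 2.1 hold. For $x\in\mathcal X_h$ with $h<H$, split each transition into a dominated part and a residual:
$$p^\circ(\cdot\mid x,a):=p(\cdot\mid x,a)\wedge\mu_{h+1},\qquad p^\bullet(\cdot\mid x,a):=\big(p(\cdot\mid x,a)-\mu_{h+1}\big)_+.$$
Let $\mathbb E_{t,h}$ condition on the history up to and including $x_h^t$. With $x=x_h^t$ and $q=q_t$, put $S_{t,h}:=S(x)$ and
$$\begin{aligned}
\mathrm{Err}_{t,h}&:=\mathbb E_q[w_f(x)e_f(x)],&\mathrm{Off}_{t,h}&:=\mathbb E_q[w_f(x)\beta_{h+1}(f)],\\
\mathrm{Dom}_{t,h}&:=\mathbb E_q\Big[w_f(x)\!\int\!\phi_f\,dp^\circ(\cdot\mid x,\pi_f(x))\Big],\quad&\mathrm{Res}_{t,h}&:=\mathbb E_q\Big[w_f(x)\!\int\!\phi_f\,dp^\bullet(\cdot\mid x,\pi_f(x))\Big].
\end{aligned}$$
For $h=H$, the quantities Off, Dom and Res are zero.

### 5.1 Analysis for sub-procedures

The first lemma shows that the margin pays for the residual, with a fraction $\theta$ left over.

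**Lemma 5.1 (The auction).** For every state $x$, we have $\mathbb E_q[w_f(x)y_f(x)]=U(x)+S(x)$ and $w_f(x)\le S(x)/\lambda$. Moreover,
$$\mathrm{Res}_{t,h}\le(1-\theta)S_{t,h}.$$

*Proof.* All three claims are trivial if $U(x)=0$, so let $x\in\mathcal X_h$ have $U(x)>0$. The weights have mean one and vanish unless $y_f(x)=U(x)+\phi_f(x)$. This gives the identity. Since $S(x)=\sigma_h^s/\mathbb E_q\phi_f(x)^{s-1}$,
$$w_f(x)=S(x)\,\phi_f(x)^{s-1}/\sigma_h^s\le S(x)/\lambda .$$
The same formula and Hölder's inequality give, for every $g:\mathcal F\to[0,\infty)$,
$$\mathbb E_q[w_f(x)g(f)]\le\frac{S(x)}{\sigma_h}\big(\mathbb E_q\,g(f)^s\big)^{1/s}.$$
For $h<H$, take $x=x_h^t$ and $g(f)=(\int\phi_f^s\,d\nu_x)^{1/s}$. Then $\mathbb E_q\,g(f)^s=\int\mathbb E_q\phi_f^s\,d\nu_x\le\sigma_{h+1}^s$. By (2) and (3),
$$\mathrm{Res}_{t,h}\le\kappa\,\mathbb E_q[w_f(x)g(f)]\le\kappa\frac{\sigma_{h+1}}{\sigma_h}S_{t,h}\le(1-\theta)S_{t,h}.\qquad\square$$

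**Lemma 5.2 (The smoothed surplus).**

(a) For all $f$ and $x$, we have $\phi_f(x)\le2\tau+2\bar\phi_f(x)$.

(b) For each $h$ there is a fixed class $\mathcal C_h$ of at most $e^{N\ell}$ functions $\mathcal X_h\to[0,1]$ with the following property. In every episode and for every $c:\mathcal F\to[0,1]$, the function $z\mapsto N\,\mathbb E_q[c(f)\bar\phi_f(z)]$ lies in the convex hull of $\mathcal C_h$.

(c) For $h\ge2$, we have $\mathbb E_q\beta_h(f)\le73\tau$.

*Proof.* (a) For $u\ge U(x)+2\tau$, (3) gives
$$T_x(u)\le\mathbb E_q(\phi_f(x)-2\tau)_+\le\frac{\mathbb E_q\phi_f(x)^s}{(2\tau)^{s-1}}\le\frac{2\tau}M .$$
Since $N-1\le M/(4\tau)$, we get $(1-T_x(u))^{N-1}\ge1/2$ for these $u$. Hence $\bar\phi_f(x)\ge\frac12(\phi_f(x)-2\tau)_+$.

(b) Fix $N$ triples $(f_i,o_i,m_i)\in\mathcal F\times\{0,\frac1n,\dots,1\}\times\{0,1\}$. Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Say that $i$ *wins at $z$* if its score $v_{f_i}(z)-o_i-u_i$ is positive and strictly larger than all the other scores. Let $\chi(z)$ be the probability that some $i$ with $m_i=1$ wins. The class $\mathcal C_h$ of all such functions $\chi$ has size at most $(2(n+1)|\mathcal F|)^N\le e^{N\ell}$.

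Now draw the triples independently, with $f_i\sim q$, $o_i=\min\{b_h(f_i),1\}$ and $m_i\sim\mathrm{Bernoulli}(c(f_i))$. Capping an offset at $1$ only changes scores that are nonpositive in either case.

Let $\hat U$ be the maximum of $0$ and the first $N-1$ scores. A single score exceeds $u\ge0$ with probability $T_z(u)$, so $\Pr[\hat U\le u]=(1-T_z(u))^{N-1}$. Given $f_N=f$, index $N$ therefore wins with probability $\mathbb E(y_f(z)-\hat U)_+=\bar\phi_f(z)$. At most one index wins, so symmetry gives $\mathbb E\chi(z)=N\,\mathbb E_q[c(f)\bar\phi_f(z)]$.

(c) Taking $c\equiv1$ in (b) gives $\mathbb E_q\bar\phi_f\le1/N$. Hence $\mathbb E_q\beta_h\le18M/N+1/n\le73\tau$. $\square$

**Lemma 5.3 (The hypothesis weights).**
$$nV^*\le\mathbb E\sum_t\Big(\mathbb E_{q_t}v_f(x_1)-\sum_h\big(\mathrm{Err}_{t,h}-\tfrac23\theta S_{t,h}\big)\Big)+25Hn\tau .$$

*Proof.* Consider a step whose state $x=x_h^t$ has $U(x)>0$. Write $\xi=\theta S_{t,h}/(3A)$ and $\hat\pi_a=\hat\pi(a\mid x)$. By (5),
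$$\mathbb E_{t,h}\hat e_h(f)=w_f(x)e_f(x)\frac{\hat\pi_{\pi_f(x)}}{\hat\pi_{\pi_f(x)}+\xi}.$$
This vanishes for $f^*$, so $\mathbb E\,G_t(f^*)=V^*$. Since $e_f\le1$, the bias satisfies
$$\mathrm{Err}_{t,h}-\mathbb E_{t,h}\mathbb E_q\hat e_h(f)\le\sum_a\frac{\hat\pi_a\xi}{\hat\pi_a+\xi}\le\frac\theta3S_{t,h}.\tag{6}$$
The last factor in (5) is at most $2$ in absolute value, and $w_f(x)\le S_{t,h}/\lambda$. Therefore
$$|\hat e_h(f)|\le\frac{6A}{\theta\lambda},\qquad \mathbb E_{t,h}\mathbb E_q\hat e_h(f)^2\le\frac{4S_{t,h}}\lambda\sum_a\frac{\hat\pi_a^2}{(\hat\pi_a+\xi)^2}\le\frac{4AS_{t,h}}\lambda.\tag{7}$$
The final bounds in (6) and (7) also hold when $U(x)=0$.

By (7) we have $\eta|G_t|\le1$. The usual exponential-weights argument, using $e^u\le1+u+u^2$ for $u\le1$, yields
$$\sum_tG_t(f^*)\le\sum_t\mathbb E_{q_t}G_t(f)+\frac{\ln|\mathcal F|}\eta+\eta\sum_t\mathbb E_{q_t}G_t(f)^2 .$$
The middle term is at most $24Hn\tau$ by (3). Since $G_t^2\le2H(1+\sum_h\hat e_h^2)$, (7) bounds the expectation of the last term by $n\tau+\frac\theta3\mathbb E\sum_{t,h}S_{t,h}$. Take expectations and apply (6). $\square$

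The remaining lemma says that the learned offsets pay for the dominated transitions. It is proved in Section 5.3.

**Lemma 5.4 (Main lemma for the offsets).** For every $h<H$,
$$\mathbb E\sum_t\mathrm{Dom}_{t,h}\le\mathbb E\sum_t\big(\mathrm{Off}_{t,h}+\tfrac13\theta S_{t,h}\big)+46n\tau .$$

### 5.2 Regret analysis

**Theorem 5.5.** Under Assumptions 1.1 and 2.1, AVA satisfies
$$\mathrm{Reg}(n)\le150\,H\left(\frac{M(M+A)\ln(4n|\mathcal F|)}{\theta}\right)^{\frac1{s+1}}n^{\frac s{s+1}},$$
where $\theta\ge\max\{1-\kappa,\frac1{2H}\}$.

*Proof.* At the terminal state put $U=\phi_f=y_f=0$, and let $\beta_{H+1}=0$. For $x\in\mathcal X_h$, the definitions give
$$y_f(x)=e_f(x)+r(x,\pi_f(x))+\int y_f\,dp(\cdot\mid x,\pi_f(x))-\beta_{h+1}(f).$$
Suppose that $x=x_h^t$ has $U(x)>0$. Bound the integrand by $U+\phi_f$, multiply by $w_f(x)$, and average over $q_t$. The learner's action has the law of $\pi_f(x)$ under these weights. Lemma 5.1 therefore gives
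$$\begin{aligned}U(x_h^t)-\mathbb E_{t,h}\big[r_h^t+U(x_{h+1}^t)\big]&\le\mathrm{Err}_{t,h}-S_{t,h}+\mathrm{Res}_{t,h}+\mathrm{Dom}_{t,h}-\mathrm{Off}_{t,h}\\&\le\mathrm{Err}_{t,h}-\theta S_{t,h}+\mathrm{Dom}_{t,h}-\mathrm{Off}_{t,h}.\end{aligned}\tag{8}$$
If $U(x_h^t)=0$, then (8) still holds, because its left side is nonpositive and its right side is zero.

At the initial state, (3) and Lemma 5.2(c) give
$$\mathbb E_{q_t}v_f(x_1)\le U(x_1)+\sigma_1+\mathbb E_{q_t}b_1(f)\le U(x_1)+73H\tau .$$
Sum (8) over $h$ and $t$ and take expectations. The prices telescope within each episode. Applying Lemma 5.4, we obtain
$$\mathbb E\sum_t\big(\mathbb E_{q_t}v_f(x_1)-R(\hat\pi^{(t)})\big)\le\mathbb E\sum_{t,h}\big(\mathrm{Err}_{t,h}-\tfrac23\theta S_{t,h}\big)+119Hn\tau .$$
Adding Lemma 5.3 gives $\mathrm{Reg}(n)\le144Hn\tau$, and $n\tau=D^{1/(s+1)}n^{s/(s+1)}$. $\square$

### 5.3 Proof of Lemma 5.4

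Fix $h<H$ and abbreviate
$$\mu=\mu_{h+1},\quad z_t=x_{h+1}^t,\quad \Gamma_t=\Gamma_{t,h+1},\quad \omega_t=\omega_{t,h+1},\quad S_t=S_{t,h}.$$
Let $p_t$ and $p_t^\circ$ denote $p$ and $p^\circ$ at $(x_h^t,a_h^t)$. Set $L:=24\ell/(\theta\lambda)$, so that $L\ge24\ell\ge24$.

**Step 1: States that are not yet covered.** The following objects are used only in the analysis. Starting from $\Lambda_1=0$, define
$$B_t:=\Big\{z:\frac{d\Lambda_t}{d\mu}(z)<L\Big\},\qquad \Lambda_{t+1}:=\Lambda_t+p_t^\circ(\cdot\cap B_t).$$
Each update raises the density by at most $1$, and only where it is below $L$. The density thus never exceeds $L+1$, and
$$\sum_tp_t^\circ(B_t)=\Lambda_{n+1}(\mathcal X_{h+1})\le(L+1)M.\tag{9}$$

Split the integral in $\mathrm{Dom}_{t,h}$ over $B_t$ and its complement. Since $\phi_f\le1$, the first part is at most $\mathbb E_{t,h}\,p_t^\circ(B_t)$. By (9), these parts contribute at most $(L+1)M$ in expectation.

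Call the second part $C_t\in[0,1]$. Outside $B_t$ we have $p^\circ(\cdot\mid x,a)\le\mu\le\Lambda_t/L$ for all $x$ and $a$. Lemma 5.2(a) gives
$$C_t\le2\tau+\frac2L\int\Gamma_t\,d\Lambda_t.\tag{10}$$

**Step 2: Passing to observed states.** Let
$$\iota_j:=\mathbf 1[z_j\in B_j]\,\frac{dp_j^\circ}{dp_j}(z_j)\in[0,1].$$
For a fixed function $\chi$, the conditional mean of $\iota_j\chi(z_j)$, given the history through $a_h^j$, is $\int_{B_j}\chi\,dp_j^\circ$.

Apply Lemma C.1(a) with $u=2N\ell$ to each $\chi\in\mathcal C_{h+1}$. Apply Lemma C.1(b) with $u=\ell$ to $\chi\equiv1$, and use (9). With probability at least $1-2e^{-\ell}\ge1-\frac1{2n}$,
$$\int\chi\,d\Lambda_t\le2\sum_{j<t}\iota_j\chi(z_j)+4N\ell\quad\text{for all }t\text{ and all }\chi\in\mathcal C_{h+1},\tag{11}$$
$$\sum_j\iota_j\le2(L+1)M+\ell\le3LM.\tag{12}$$
Call this event $\mathcal Z$.

Inequality (11) extends to the convex hull of $\mathcal C_{h+1}$. If $S_t>0$, Lemma 5.2(b) with $c(f)=\lambda w_f(x_h^t)/S_t$ shows that $N\lambda\Gamma_t/S_t$ lies in that hull. If $S_t=0$, then $\Gamma_t=0$. In both cases, on $\mathcal Z$,
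$$\int\Gamma_t\,d\Lambda_t\le2\sum_{j<t}\iota_j\Gamma_t(z_j)+\frac{4\ell S_t}\lambda .$$
Substitute this into (10), sum over $t$, and use (12). On $\mathcal Z$,
$$\sum_tC_t\le2n\tau+\frac\theta3\sum_tS_t+12M\max_j\sum_{t>j}\Gamma_t(z_j).\tag{13}$$

**Step 3: Competing with the best past state.** The total weight $\sum_jW_{h+1}(j)$ starts at $n$. In episode $t$ it is multiplied by $1+\sum_{j<t}\omega_t(j)\Gamma_t(z_j)$. At the end it is at least $\prod_{t>j}(1+\Gamma_t(z_j))$ for every $j$. Since $u\ln2\le\ln(1+u)\le u$ on $[0,1]$,
$$\ln2\cdot\max_j\sum_{t>j}\Gamma_t(z_j)\le\ln n+\sum_t\sum_{j<t}\omega_t(j)\Gamma_t(z_j)\le\ln n+\frac1{18M}\sum_t\mathrm{Off}_{t,h}.$$
The second inequality follows from the definition of $\beta_{h+1}$. As $12/\ln2\le18$, the last term of (13) is at most $18M\ln n+\sum_t\mathrm{Off}_{t,h}$.

The complement of $\mathcal Z$ contributes at most $1/2$ to $\mathbb E\sum_tC_t$. By (3), the additive terms total
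$$2n\tau+(L+1)M+18M\ln n+\tfrac12\le(2+25+19)\,n\tau=46n\tau.\qquad\square$$

## 6 Lower bound and classification

Fix a standard Borel space $\mathcal Y$ and nonempty families $(\mathcal P_a)_{a\in\mathcal A}$ of probability measures on it. Write $\varepsilon_a^*=\operatorname{def}(\mathcal P_a)$. An MDP is *of type $\mathcal P$* if its layers $2,\dots,H$ are copies of $\mathcal Y$ and $p(\cdot\mid x,a)\in\mathcal P_a$ for all $a$ and all $x$ in layers $h<H$.

**Theorem 6.1.** Let $s\ge1$. Suppose that numbers $\varepsilon_a\in[0,1)$ satisfy $\varepsilon_a\le\varepsilon_a^*$ and $\sum_a\varepsilon_a^s\ge1$. Let $\varepsilon_{\min}$ and $\varepsilon_{\max}$ be the smallest and largest positive $\varepsilon_a$.

For every $n$ there are $J=\lceil(8n)^{s/(s+1)}\rceil$ MDPs of type $\mathcal P$, with common transitions and horizon $H\le2+\ln(8n)/\ln(1/\varepsilon_{\max})$, such that every learner has
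$$\mathrm{Reg}(n)\ge\frac{\varepsilon_{\min}}6\,n^{s/(s+1)}-\frac14$$
on at least one of them. This holds even if the learner is given the list of MDPs.

Their optimal Q-functions form a realizable class of size at most $J$. The proof embeds a tree in the given families using the following lemma, proved in Appendix B.

**Lemma 6.2.** Let $a_1,\dots,a_m$ be actions of positive defect, with repetitions allowed. Fix any $P_a^0\in\mathcal P_a$ for each action $a$, and let $0<\delta<\min_i\varepsilon_{a_i}^*$. Then there are laws $P_i\in\mathcal P_{a_i}$ and disjoint sets $B_i$, with union $B$, such that for all $a$ and $i$,
$$P_a^0(B)\le\delta,\qquad \varepsilon_{a_i}^*-\delta\le P_i(B_i)\le P_i(B)\le\varepsilon_{a_i}^*+\delta .$$

*Proof of Theorem 6.1.* Let $\Delta=(8n)^{-1/(s+1)}$ and $\Delta_0=\varepsilon_{\min}\Delta$.

**The tree.** Consider words $u$ over the alphabet $\mathcal A_+=\{a:\varepsilon_a>0\}$. Let $\varepsilon(u)$ and $\varepsilon^*(u)$ be the products of $\varepsilon_a$ and of $\varepsilon_a^*$ over the letters of $u$. Starting from the empty word, give every node with $\varepsilon(u)>\Delta$ the children $ua$ for $a\in\mathcal A_+$.

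The resulting tree has depth at most $\lceil\ln(1/\Delta)/\ln(1/\varepsilon_{\max})\rceil$. Let $H$ be its depth plus one. Every node satisfies $\varepsilon^*(u)\ge\varepsilon(u)\ge\Delta_0$.

Replacing a leaf by its children never decreases the sum of $\varepsilon(u)^s$ over the leaves, so the final sum is at least $1$. Each of its terms is at most $\Delta^s$. There are therefore at least $\lceil\Delta^{-s}\rceil=J$ leaves. Designate $J$ of them as candidates.

**The MDPs.** Apply Lemma 6.2 to the last letters of the non-root nodes, obtaining $P_u$ and $B_u$. The number $\delta$ will be taken sufficiently small in terms of the tree. The initial state is *at the root*. A state of layer $|u|+1$ is *at $u$* if it lies in $B_u$.

At an internal node $u$, an action $a\in\mathcal A_+$ has next-state law $P_{ua}$. In all other cases, action $a$ has law $P_a^0$.

For a candidate $u$, the MDP $\mathcal M_u$ pays a Bernoulli reward of mean $\Delta_0/\varepsilon^*(u)$ at $u$, and nothing elsewhere. Playing the word $u$ reaches $u$ with probability at least the product of $\varepsilon_a^*-\delta$ over its letters. For small $\delta$, the optimal value thus satisfies $V_u^*\ge\frac34\Delta_0$.

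**Leaves are rarely visited.** Let $Y_h=1/\varepsilon^*(u)$ if $x_h$ is at a node $u$, and $Y_h=0$ otherwise. For every action, Lemma 6.2 gives
$$\mathbb E[Y_{h+1}\mid x_h,a_h]\le Y_h\mathbf 1[x_h\text{ is at an internal node}]+3\delta/\Delta_0 .$$
Indeed, from an internal node the intended child has probability at most $\varepsilon_a^*+\delta$, and all other nodes together have probability at most $2\delta$. Under a default law, all nodes together have probability at most $\delta$.

Sum over $h$ and use $Y_1=1$. For small $\delta$, every policy satisfies
$$\sum_{u\text{ a leaf}}\frac{\Pr[\text{the episode visits }u]}{\varepsilon^*(u)}\le1+\frac{3H\delta}{\Delta_0}\le2.\tag{14}$$

**The regret.** Run the learner with all rewards set to zero, and let $n_u$ be its expected number of visits to $u$. This run can be coupled with the run in $\mathcal M_u$ until the first nonzero reward. The probability of ever being rewarded in $\mathcal M_u$ is therefore at most $n_u\Delta_0/\varepsilon^*(u)$.

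By (14), these bounds sum to at most $2n\Delta_0$ over the candidates. For some candidate $u$, the probability is thus at most $2n\Delta_0/J\le2n\Delta^{s+1}=1/4$.

The first rewarded episode pays $1$, and each later episode pays at most $V_u^*$ in conditional expectation. The expected total reward in $\mathcal M_u$ is then at most $\frac14(1+nV_u^*)$. Hence
$$\mathrm{Reg}(n)\ge\tfrac34nV_u^*-\tfrac14\ge\tfrac9{16}\varepsilon_{\min}n\Delta-\tfrac14.\tag{15}$$
The theorem follows because $n\Delta\ge n^{s/(s+1)}/\sqrt8$. $\square$

To state the classification, define
$$\mathfrak R_n(\mathcal P):=\sup_{H\le\ln^2n}\ \sup_{|\mathcal F|\le n}\ \inf_{\text{learner}}\ \sup_{\mathcal M}\ \mathrm{Reg}(n),$$
where $\mathcal M$ ranges over MDPs of type $\mathcal P$ with horizon $H$ and $Q^*\in\mathcal F$. With these ranges, factors polynomial in $H$ and $\ln|\mathcal F|$ do not affect the exponent of $n$, while exponential factors do.

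**Theorem 6.3 (Classification).** Suppose that $(\varepsilon_a^*)_a$ is not a permutation of $(1,0,\dots,0)$. Let $s^*=\inf\{s\ge1:\sum_a(\varepsilon_a^*)^s\le1\}\in[1,\infty]$. Then
$$\lim_{n\to\infty}\frac{\ln\mathfrak R_n(\mathcal P)}{\ln n}=\frac{s^*}{s^*+1},$$
where the right side is $1$ if $s^*=\infty$.

*Proof.* The upper bound is trivial if $s^*=\infty$. Otherwise, the hypothesis implies that every $\varepsilon_a^*$ is less than $1$. So $\sum_a(\varepsilon_a^*)^s<1$ for each $s>s^*$.

For each $a$, choose a finite measure that nearly attains the infimum in (1), and let $\mu$ be the sum of these measures. By Proposition 2.2(a), Assumption 2.1 holds with this $s$, with $\kappa=1$, and with $M$ independent of $n$. Theorem 5.5 gives $\mathfrak R_n\le n^{s/(s+1)+o(1)}$. Now let $s\downarrow s^*$.

For the lower bound with $s^*=1$, take $H=1$. The standard $\Omega(\sqrt n)$ bound for Bernoulli bandits with one better arm [13] uses only $A$ instances.

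If $s^*>1$, take any $s\in[1,s^*)$. Then $\|\varepsilon^*\|_s>1$, so Theorem 6.1 applies with $\varepsilon_a=\varepsilon_a^*/\|\varepsilon^*\|_s$. For large $n$, its instances have $H\le\ln^2n$ and $J\le n$. Now let $s\uparrow s^*$. $\square$

**Corollary 6.4 (Approximately low rank).** Let $\varepsilon\in[0,1)$. Set $s=1$ if $\varepsilon\le1/A$, and $s=\ln A/\ln(1/\varepsilon)$ otherwise. If Assumption 1.1 holds and $p$ is $\varepsilon$-close to rank $d$, then AVA has
$$\mathrm{Reg}(n)\le150H\big(2Hd(d+A)\ln(4n|\mathcal F|)\big)^{\frac1{s+1}}\,n^{\frac s{s+1}}.$$
The inner factor $H$ can be dropped when $\varepsilon\le1/(2A)$.

Conversely, for fixed $A$ and $\varepsilon$, every learner has worst-case regret $\Omega(n^{s/(s+1)})$. This holds already for $d=1$, $H=O(\ln n)$ and $|\mathcal F|\le n$.

*Proof.* The upper bound combines Proposition 2.2(b) with Theorem 5.5. When $\varepsilon\le1/(2A)$ we have $\theta\ge1/2$.

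For $\varepsilon\le1/A$, the lower bound is the bandit bound. For $\varepsilon>1/A$, take $\mathcal Y=\{0,1,2,\dots\}$. Let each $\mathcal P_a$ consist of the laws that put mass $1-\varepsilon$ on $0$ and mass $\varepsilon$ on one other point. These families have defect $\varepsilon$, and every MDP of this type is $\varepsilon$-close to rank one. Since $A\varepsilon^s=1$, Theorem 6.1 applies. $\square$

**Remark 6.5 (Sample complexity).** The uniform mixture of AVA's policies has expected suboptimality at most $\alpha$ once $n\ge D(150H/\alpha)^{s+1}$. The exponent $s+1$ is optimal for the instances of Theorem 6.1. A learner that reached accuracy $\Delta_0/8\asymp n^{-1/(s+1)}$ within $n/4$ episodes could then commit to its output. Its regret would be at most $\frac5{12}nV_u^*$, contradicting (15) for large $n$.

**Remark 6.6 (Closeness on average is not enough).** Let $x_1$ lead to a sink with probability $1-\varepsilon$, and otherwise to a deterministic binary tree with at least $4n$ leaves. One unknown leaf pays $1$, and $\mathcal F$ consists of the possible optimal Q-functions.

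Under every policy and at every layer, the expected distance from a rank-one kernel is at most $\varepsilon$. All average Bellman errors are also at most $\varepsilon$ in absolute value. Yet the argument for (15) gives regret at least $\frac34n\varepsilon-\frac14$. So closeness at every state cannot be replaced by closeness on average, or by an approximate Bellman factorization.

## 7 Extension to infinite hypothesis space

Errors in the value class enter the regret additively.

**Theorem 7.1.** Let Assumption 2.1 hold. Suppose that a finite class $\mathcal F$ contains some $f^\dagger$ with $\|f^\dagger-Q^*\|_\infty\le\zeta$, where $\zeta$ is known. Run AVA with the same policies $\pi_f$, but with each $v_f$ replaced on layer $h$ by $(v_f-2\zeta(H-h+1))_+$. Then the bound of Theorem 5.5 holds with the additional term $(2H+1)\zeta n$.

*Proof.* Section 5 uses $\mathcal F$ only through pairs $(\pi_f,v_f)$ with $v_f\in[0,1]$. It uses realizability only to evaluate $\mathbb E\,G_t(f^*)$ in Lemma 5.3.

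Before the replacement, $e_{f^\dagger}\le2\zeta$. After it, $e_{f^\dagger}\le0$. Where the new value is positive this follows from the shift, and where it is zero it follows because rewards and values are nonnegative. Hence $\mathbb E_{t,h}\hat e_h(f^\dagger)\le0$ and $\mathbb E\,G_t(f^\dagger)\ge V^*-(2H+1)\zeta$. Use $f^\dagger$ in place of $f^*$ in Lemma 5.3. $\square$

For an infinite realizable class, apply the theorem to a sup-norm cover at scale $\zeta=1/n$. The covering number replaces $|\mathcal F|$, and the regret bound increases by $2H+1$.

## 8 Conclusion

Under realizability, the rank of the transitions matters only at a constant level of accuracy. An error of up to $1/A$ leaves $\sqrt n$-regret intact, and each larger error below $1$ has an exact sublinear rate. Both facts are cases of one formula for arbitrary families of next-state laws.

Several questions remain. We have determined the exponent of $n$, but not the best dependence on $M$ and $H$. AVA enumerates $\mathcal F$ and takes $(M,s,\kappa)$ as input. It does not cover problems whose Bellman rank is small only because of the particular function class. Finally, Theorem 6.3 excludes the defect vector $(1,0,\dots,0)$, and it does not address assumptions that tie together the laws of different actions.

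## References

[1] K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT 2020.

[2] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[3] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[4] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.

[5] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.

[6] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML 2021.

[7] H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

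[8] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.

[9] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

[10] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

[11] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR 2024.

[12] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[14] T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NIPS 2014.

[15] T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

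[16] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci., 1997.

[17] A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT 2024.

[18] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NIPS 2016.

[19] S. Bubeck, R. Munos. Open loop optimistic planning. COLT 2010.

[20] M. Kadec, A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Studia Math., 1962.

## Appendix A. Proof of Proposition 2.2

(a) Fix $x$, and write $p_a^\bullet$ for the residual of action $a$ and $\varepsilon_a$ for its mass. If every $\varepsilon_a$ is zero, any $\nu_x$ works. Otherwise let
$$\nu_x=\frac{\sum_a\varepsilon_a^{s-1}p_a^\bullet}{\sum_a\varepsilon_a^s},$$
which is a probability measure. By Hölder's inequality,
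$$\Big(\int g\,dp_a^\bullet\Big)^s\le\varepsilon_a^{s-1}\int g^s\,dp_a^\bullet\le\Big(\sum_{a'}\varepsilon_{a'}^s\Big)\int g^s\,d\nu_x\le\kappa^s\int g^s\,d\nu_x .$$

For (b) and (c) we use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to a space of signed measures of dimension at most $d$, where the norm $\|\psi\|$ is the total mass of $|\psi|$. Let $\bar\mu$ be the sum of the absolute values of the basis elements. Then $\bar\mu$ has mass at most $d$, and every $\psi$ in the space satisfies $|\psi|\le\|\psi\|\,\bar\mu$.

(b) Use the span of the laws $\bar p(\cdot\mid x,a)$ in a given layer, and take $\mu=\bar\mu$. Then $\bar p\le\mu$, so $(p-\mu)_+\le(p-\bar p)_+$. The latter measure has mass at most $\varepsilon$. Now apply (a).

(c) The signed measure $p-c_0p_0$ lies in the span of the $\psi_i$ and has norm at most $2$. With $\mu=2\bar\mu$, we get $(p-\mu)_+\le c_0p_0\le p_0$. Take $\nu_x=p_0(\cdot\mid x)$. $\square$

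## Appendix B. Proof of Lemma 6.2

For each action $a$, use (1) to choose a finite measure $\mu_a$ such that $P(E)\le\mu_a(E)+\varepsilon_a^*+\delta/2$ for all $P\in\mathcal P_a$ and all measurable $E$. Let $\mu=\sum_a(\mu_a+P_a^0)$.

Suppose that $P_1,\dots,P_{i-1}$ have been chosen, and set $\mu^{(i)}=\frac{2m}\delta\big(\mu+\sum_{j<i}P_j\big)$. This measure is finite. By (1), there are $P_i\in\mathcal P_{a_i}$ and a set $E_i$ with
$$P_i(E_i)-\mu^{(i)}(E_i)\ge\varepsilon_{a_i}^*-\delta/2>0.$$
In particular $\mu^{(i)}(E_i)\le1$, that is,
$$\mu(E_i)+\sum_{j<i}P_j(E_i)\le\frac\delta{2m}.$$

The sets $B_i=E_i\setminus\bigcup_{j>i}E_j$ are disjoint, and $P_i(B_i)\ge P_i(E_i)-\delta/2\ge\varepsilon_{a_i}^*-\delta$. Their union satisfies $\mu(B)\le\delta/2$. This gives $P_a^0(B)\le\delta$ and $P_i(B)\le\mu_{a_i}(B)+\varepsilon_{a_i}^*+\delta/2\le\varepsilon_{a_i}^*+\delta$. $\square$

## Appendix C. Probabilistic tools

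**Lemma C.1.** Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration, with conditional means $m_1,m_2,\dots$, and let $u>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-u}$:

(a) $\sum_{j\le t}m_j\le2\sum_{j\le t}X_j+2u$;

(b) $\sum_{j\le t}X_j\le2\sum_{j\le t}m_j+u$.

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_{j\le t}(m_j/2-X_j)$ and $\exp\sum_{j\le t}(X_j-2m_j)$ are nonnegative supermartingales starting at $1$. By Ville's inequality, each of them ever exceeds $e^u$ with probability at most $e^{-u}$. $\square$
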